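# Exhaustive Shrinking of Undirected Flow Networks: the Role of the Order, and Near-Linear Time for the Edge and Triangle Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking rules simplify a maximum flow instance by identifying vertices. Every step changes the capacities on which later steps depend, so we ask whether the order of the steps matters. We answer this for undirected networks and for the edge rule, the triangle rule and the subgraph rule with one common neighbour, which Liers and Pardella adapted from Padberg and Rinaldi. If the rules are applied only where their inequalities are strict, all orders end in the same network. For generic capacities the order is therefore irrelevant. When ties are allowed, it is NP-complete to decide whether some order of the edge and triangle rules makes an instance trivial. On the algorithmic side, we apply these two rules exhaustively, in any order, in deterministic time $\mathcal O(m\log^3 n)$ on a network with $n$ vertices and $m$ edges. The best earlier bound known to us is $\mathcal O(nm)$. For subgraphs with three vertices, finding a single applicable step is already as hard as detecting a triangle in a graph.

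*Keywords:* maximum flow, minimum cut, subgraph shrinking, confluence, Padberg–Rinaldi tests

## 1. Introduction

Flow and cut problems are often preprocessed by merging vertices that a minimum cut has no reason to separate. The tests for such vertices are local, and one successful test can enable many others.

We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and capacities $c_e>0$. Missing edges have capacity zero, and $c_v$ is the total capacity at $v$. The source $s$ and the sink $t$ are the *terminals*, and all other vertices are *inner*. To *shrink* a vertex set means to identify its vertices, delete loops and add the capacities of parallel edges. A supervertex containing a terminal is a terminal. A network is *trivial* if only $s$ and $t$ remain.

Padberg and Rinaldi [14] introduced shrinking conditions for the global minimum cut problem. Liers and Pardella [12] carried them over to maximum flows and implemented the following two.

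- **SME** (shrink max edge). If $v$ is inner and $2c_{vw}\ge c_v$, shrink $\{v,w\}$.
- **Triangle SME.** If $q,v,w$ are pairwise adjacent, $v$ and $w$ are inner, $2(c_{qv}+c_{vw})\ge c_v$ and $2(c_{qw}+c_{vw})\ge c_w$, shrink $\{v,w\}$.

They also extended the triangle rule to larger sets with a common neighbour $q$, and they showed that shrinking makes several classical worst-case instances trivial. This raises a question that we have not found in the literature. Is the outcome of shrinking a property of the network, or does it depend on the order of the operations? Independence of the order is called *confluence*. Ehrig et al. [6] proposed its study for data reduction rules, and Figiel et al. [7] exploit its failure for vertex cover.

We show that the answer is governed by ties. Operations that satisfy their inequalities strictly lead to a unique normal form, for every bound on the size of the shrunk sets. With ties, one order of SME and triangle SME operations can leave two vertices while another gets stuck with $n-2$. Deciding whether some order makes the network trivial is NP-complete. For every fixed $\varepsilon>0$, it is even NP-hard to distinguish such networks from those in which every order leaves at least $n^{1-\varepsilon}$ vertices.

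The next question is how fast the normal form can be computed. Liers and Pardella bound the cost of exhaustive shrinking by $\mathcal O(n^4)$ times the cost of one identification, and in practice they test only selected pairs. For the Padberg–Rinaldi tests, recent work quotes $\mathcal O(nm)$ time for exhaustive application [2]. Minimum cut codes instead use incomplete linear-time sweeps [3, 9, 10], because a graph may have $\Theta(m^{3/2})$ triangles. The related triangle criterion for maximum cuts is checked by listing triangles [11].

We avoid this enumeration. Our algorithm maintains all applicable SME and triangle SME operations, with or without ties, in total time $\mathcal O(m\log^3 n)$. Maximum flows themselves can be found in almost linear time for polynomially bounded integer capacities [4], and a near-linear bound has been announced [16]. We do not improve these bounds. Our result brings exhaustive preprocessing into the same range.

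The paper is organized as follows. Section 2 establishes the normal form. Section 3 presents the algorithm and shows that extending it to sets of three vertices would give near-linear triangle detection. Section 4 treats ties, and Section 5 concludes.

## 2. Strict Shrinking Has a Unique Result

In this section we put the shrinking rules into a common form and show that a strict operation commutes with every other operation.

### 2.1. Majorities and Operations

For disjoint vertex sets $W$ and $Q$, let $c(W,Q)$ be the total capacity between them, and let $c(W)=c(W,V\setminus W)$. Define the *slack*

$$\sigma_Q(W)=c(W)-2c(W,Q).$$

We call $Q$ a *majority* of $W$ if $\sigma_Q(W)\le0$, and a *strict majority* if $\sigma_Q(W)<0$. We omit the braces around single vertices. Adding two majority inequalities gives the following fact.

**Observation 1.** *If $Q$ and $Q'$ are disjoint majorities of $W$, then neither is strict, and every edge leaving $W$ ends in $Q\cup Q'$.*

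Let $K$ be a set of at least two vertices, and let $q$ be a vertex, inside or outside $K$, such that $K\setminus\{q\}$ contains no terminal. A *part* of $(K,q)$ is a nonempty proper subset of $K$ that does not contain $q$. We call $(K,q)$ an **operation** with *apex* $q$ and *size* $|K|$ if

$$(K\cup\{q\})\setminus W\ \text{ is a majority of }W\text{ for every part }W. \tag{1}$$

The operation is *strict* if all these majorities are strict. Applying it means shrinking $K$.

Operations preserve the maximum flow value. Indeed, if an $s$-$t$ cut splits $K$, the vertices of $K$ on the side opposite to $q$ form a part. By (1), moving this part across does not increase the cut.

For $|K|=2$ and $q\in K$, condition (1) is the SME condition. For $|K|=2$ and $q\notin K$, it consists of the two triangle SME inequalities. If an edge of the triangle is missing, these inequalities imply that an SME applies. Hence a network admits a (strict) operation of size two exactly if it admits a (strict) SME or triangle SME.

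For larger $K$ and $q\notin K$, condition (1) is the subgraph condition of [12, Lemma 2]. For $q\in K$, it describes a subgraph operation on $K\setminus\{q\}$ followed by an SME. In [12] the apex must be adjacent to all other vertices of $K$. This property is inherited under shrinking, so the results of this section hold with or without it.

### 2.2. The Normal Form

**Lemma 1.** *Let $(K,q)$ and $(K',q')$ be operations in the same network, at least one of them strict. Let $\bar K$ and $\bar q$ be the images of $K$ and $q$ after shrinking $K'$. Then either $|\bar K|=1$, or $(\bar K,\bar q)$ is an operation, which is strict if $(K,q)$ is strict.*

PROOF (LEMMA 1). We may assume $K\not\subseteq K'$. Let $z$ be the new supervertex, and put

$$S=K\cup\{q\},\qquad I=K\cap K',\qquad B=K'\setminus K.$$

We first show:

$$\text{if } z\in\bar K\setminus\{\bar q\},\text{ then $z$ is inner and } c(B)\le 2c(B,S). \tag{2}$$

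The hypothesis says that $I\ne\emptyset$ and $q\notin K'$. Thus $I$ is a part of $(K,q)$, and $B\cap S=\emptyset$. If $B=\emptyset$, then (2) is clear, so let $B\neq\emptyset$.

Suppose that $q'\notin S$. Then $I$ is also a part of $(K',q')$. It has the disjoint majorities $S\setminus I$ and $B\cup\{q'\}$, one of which is strict. This contradicts Observation 1, so $q'\in S$. Consequently $B$ is a part of $(K',q')$, and its majority $I\cup\{q'\}$ lies in $S$. Since parts contain no terminals and $K'=I\cup B$, statement (2) follows.

By (2), the set $\bar K\setminus\{\bar q\}$ contains no terminal. Now let $\bar W$ be a part of $(\bar K,\bar q)$.

If $z\notin\bar W$, then $\bar W$ is a part of $(K,q)$. Shrinking $K'$ leaves $c(\bar W)$ unchanged and does not decrease the capacity from $\bar W$ to its majority. So the required inequality is inherited.

If $z\in\bar W$, the preimage of $\bar W$ is $W\cup B$ for a part $W$ of $(K,q)$. The set $Q=S\setminus W$ is disjoint from $K'$ and equals $(\bar K\cup\{\bar q\})\setminus\bar W$. From $c(W\cup B)=c(W)+c(B)-2c(W,B)$ we obtain

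$$\sigma_Q(W\cup B)=\sigma_Q(W)+c(B)-2c(B,S)\le\sigma_Q(W),$$

where the last step is (2). In both cases strictness is inherited as well. □

We identify a shrunk network with the corresponding partition of $V$. The next proof is the usual diagram argument of rewriting theory [13].

**Theorem 2.** *Fix $k\ge2$ and consider only operations of size at most $k$.*

*(a) Suppose a sequence of operations leads from a partition $P$ to a partition $P^*$ that admits no strict operation. If $P'$ arises from $P$ by strict operations, then $P^*$ can also be reached from $P'$.*

*(b) All maximal sequences of strict operations on $G$ end in the same partition, the normal form. Every maximal sequence of arbitrary operations ends in a coarsening of the normal form.*

PROOF (THEOREM 2). For (a), it suffices to treat one strict operation $(K,q)$ from $P$ to $P'$. Let $P=P_0,P_1,\dots,P_r=P^*$ be the given sequence. Let $P_i'$ arise from $P_i$ by shrinking the image of $K$.

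By Lemma 1 and induction, this image is a single vertex or belongs to a strict operation in $P_i$. By Lemma 1 with the roles exchanged, $P'_{i+1}$ equals $P'_i$ or arises from it by one operation. Taking images never increases the size. Since $P_r$ admits no strict operation, $P'_r=P_r$. Thus $P^*$ is reachable from $P'_0=P'$.

By (a), the results of two maximal strict sequences are reachable from each other, so they are equal. The last claim of (b) is (a) with $P'$ the normal form. □

Call the capacities *generic* if there is no nonempty set of inner vertices whose leaving edges can be split into two classes of equal total capacity. In that case every operation in every shrunk network is strict.

**Corollary 3.** *For generic capacities and every $k\ge 2$, all maximal sequences of operations of size at most $k$ end in the same network.*

Capacities drawn independently from continuous distributions are generic with probability one. It is enough that each inner vertex has one such edge to a terminal and all other capacities are fixed. This covers the undirected random-field Ising networks of [12] with unrounded Gaussian fields.

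## 3. Exhaustive Shrinking in Near-Linear Time

We now turn to SME and triangle SME, with ties allowed. Adding, subtracting and comparing capacities takes unit time.

### 3.1. Heavy Pairs

A *heavy pair* at an inner vertex $v$ is a majority of $v$ that consists of two neighbours. A triangle SME on $\{v,w\}$ with apex $q$ applies exactly if $\{q,w\}$ is heavy at $v$ and $\{q,v\}$ is heavy at $w$. We therefore file a heavy pair $\{a,b\}$ at $v$ under the set $\{v,a,b\}$. Operations then appear as two entries under the same set.

Given a neighbour $u$ of $v$, call another neighbour $x$ *active* if $\{u,x\}$ is heavy, that is, if $2c_{vx}\ge\sigma_u(v)$.

**Lemma 4.** *Let $u$ be a neighbour of the inner vertex $v$.*

*(a) If $v$ has a majority $Q$ with $|Q|\le2$ and $u\notin Q$, then at most three neighbours are active.*

*(b) If $c_{vu'}>c_{vu}$ for some $u'$, then at most two neighbours are active.*

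*(c) If the neighbours of $v$ are sorted by nonincreasing capacity and $u$ comes first, then every heavy pair avoiding $u$ lies among the first four neighbours.*

PROOF (LEMMA 4). (a) If some active $x$ lies outside $Q$, then $\{u,x\}$ and $Q$ are disjoint majorities. By Observation 1 they contain all neighbours of $v$.

(b) Suppose $x\neq x'$ are active and both differ from $u'$. Then $\{u,x\}$ is a majority disjoint from the strict majority $\{u',x'\}$, which is impossible.

(c) Suppose $\{a,b\}$ is heavy, avoids $u$, and $b$ is not among the first four. Choose $x\notin\{u,a\}$ among the first four. Since $c_{vu}\ge c_{va}$ and $c_{vx}\ge c_{vb}$, the pair $\{u,x\}$ is a majority disjoint from $\{a,b\}$. So $v$ has only four neighbours, a contradiction. □

By (c), there are only $\mathcal O(m)$ heavy pairs at any time. The difficulty lies in the updates. A vertex of large degree may be shrunk with its heaviest neighbour many times, and each time all its heavy pairs can change.

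However, a pair $\{u,x\}$ matters only if $x$ is adjacent to $u$. We therefore search the active neighbours of $v$ and the neighbours of $u$ at the same speed, and pause when either search runs out. This extends the familiar idea of scanning the smaller of two neighbourhoods [5].

### 3.2. The Algorithm

Every original edge has two *ends*. The *volume* $\operatorname{vol}(x)$ of a supervertex $x$ is the number of ends it contains. When two vertices are shrunk, one *survives* and gives its name to the result, and the other is *retired*. A terminal always survives. Otherwise a vertex of larger volume survives, with ties broken arbitrarily.

As in the standard union-by-size argument, each original vertex lies in a retired vertex $\mathcal O(\log n)$ times. Hence

$$\sum_{y\text{ retired}}\operatorname{vol}(y)=\mathcal O(m\log n). \tag{3}$$

The lifetime of an inner vertex $v$ is divided into *phases*. At the start of a phase, $v$ chooses a heaviest neighbour $u$ as its *leader*. Activity always refers to the leader. If $u$ is shrunk with a vertex other than $v$, the resulting supervertex takes over as leader. The phase ends with the first shrinking step to which one of the following cases applies, and we assign it to the first such case.

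- **(E1)** The vertex $v$ is retired.
- **(E2)** The vertex $v$ is shrunk with its leader.
- **(E3)** The slack $\sigma_u(v)$ increases.
- **(E4)** The leader is no longer a heaviest neighbour.

In a step to which none of (E1)–(E3) applies, an active neighbour stays active unless it is shrunk with $v$ or $u$.

During a phase, $v$ *marks* vertices, which need not be its neighbours. A mark passes to every supervertex containing the marked vertex. The vertex $v$ also *records* heavy pairs, and these pass to supervertices in the same way. A mark on $v$ itself is dropped, as is a pair for which two of the three vertices involved become equal. We say that $v$ *waits for* its leader if it has an unmarked active neighbour.

**Algorithm 1: Exhaustive shrinking**

```
 1: Refresh(v) for every inner vertex v
 2: while an SME is listed or two recorded pairs are filed under one set do
 3:    choose any such operation; let y be retired and let z survive
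 4:    F := all inner v ≠ y such that v = z, or v is adjacent to y,
            or v has marked y, or v waits for z
 5:    delete the marks, pairs and SME entries owned by y; shrink y into z
 6:    Refresh(v) for every v in F

Refresh(v):
 7: if v has no running phase, delete its marks and pairs and start a phase
 8: while v has an unmarked active neighbour x and its leader u contains
          an end that v has not visited in this phase do
 9:    mark x; visit such an end; mark the vertex containing the opposite end
10: record {u,x} for every marked active x for which this has not been done
11: recompute the recorded heavy pairs avoiding u, and the SMEs at v
```

**Lemma 5.** *Whenever line 2 is reached, the operations available there are exactly the applicable SME and triangle SME operations.*

PROOF (LEMMA 5). We claim that every inner vertex $v$ with leader $u$ satisfies the following.

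1. Either all active neighbours are marked, or $v$ has visited all ends in $u$.
2. The recorded pairs are the heavy pairs avoiding $u$ and the pairs $\{u,x\}$ with $x$ marked and active. The SME entries of $v$ are correct.

Both statements hold after Refresh($v$), since active neighbours stay active within a phase. For $v\notin F$, the edges and marks of $v$ do not change. If such a vertex is waiting, its leader is neither $y$ nor $z$ and gains no ends. This proves the claim.

Every recorded pair is therefore heavy. Conversely, let $\{u,x\}$ be heavy at $v$ with $x$ adjacent to $u$. Then $x$ is active. If $v$ has visited all ends in $u$, it has visited the end of an original edge from $u$ to $x$, and so $x$ carries a mark. By statement 1, $x$ is thus marked in either case. Hence every heavy pair that lies in a triangle is recorded. □

The running time rests on the next lemma.

**Lemma 6.** *Line 9 is executed $\mathcal O(m\log n)$ times in total.*

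PROOF (LEMMA 6). Consider a phase of $v$ with leader $u$. Each execution of line 9 visits a new end in $u$. If the phase ends by (E2), there are thus at most $\operatorname{vol}(u)$ executions, and $u$ is retired in that step. Each step ends at most one phase in this way, so (3) bounds the total over these phases.

For the other phases, let $\varphi$ be the number of marked active neighbours of $v$. It starts at zero, and each execution of line 9 raises it by at least one.

Consider a step to which none of (E1)–(E3) applies. It lowers $\varphi$ by at most one. It does so only if a marked active neighbour is shrunk with $v$, with $u$, or with another marked active neighbour. In the first case an edge at $v$ becomes a loop. In the other cases two edges at $v$ are united. Decreases at different vertices $v$ correspond to different losses of edges, so there are at most $m$ such decreases in the whole run.

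It remains to sum the final values of $\varphi$. For (E1) and (E3) we take the value just before the last step, and for (E4) the value just after it.

*Phases that never end.* Their final values sum to at most $2m$.

*Case (E1).* The final value is at most $\operatorname{vol}(v)$, and (3) applies.

*Case (E3).* The slack of a vertex that takes no part in the step cannot increase. So $v$ is shrunk with some $y\ne u$, and its slack changes by

$$c_y-2c_{yv}-2c_{yu}=\sigma_{\{v,u\}}(y).$$

This number is positive, so $\{v,u\}$ is not a majority of $y$. The apex $q$ of the operation is therefore neither $v$ nor $u$. By (1), the set $\{y,q\}$ is a majority of $v$, and it avoids $u$. Lemma 4(a) gives $\varphi\le3$.

*Case (E4).* Lemma 4(b) gives $\varphi\le2$.

A step that retires $y$ can end a phase by (E3) or (E4) only at a neighbour of $y$. By (3), there are $\mathcal O(m\log n)$ such phases. □

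### 3.3. Implementation Details

**Theorem 7.** *In an undirected network, SME and triangle SME operations can be applied until none remains in deterministic time $\mathcal O(m\log^3n)$. The bound holds whichever applicable operation is chosen in each step. The normal form for $k=2$ can be computed within the same bound.*

PROOF (THEOREM 7). Let $J=\mathcal O(m\log n)$ be the number of executions of line 9.

*Records.* Edges, marks, and recorded pairs containing the leader are stored as records with at most three vertex names. Each record lies in a balanced search tree under its names and in a list at each of its names. When $y$ is retired, we rewrite the records in its list and unite records that become equal.

The name in any one position of a record changes $\mathcal O(\log n)$ times. We create $m$ edge records and at most $2J$ marks. Each mark gives rise to at most one pair in line 10. Hence there are $\mathcal O((m+J)\log n)$ creations, rewritings and deletions.

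The pairs avoiding the leader are filed in the same tree as the other pairs. For $v\in F$ they are discarded before line 5 and recomputed in line 11, so they are never rewritten. With each change we update a list of the sets under which at least two pairs are filed.

*Neighbours.* Each inner vertex $v$ stores $c_v$ and a search tree of its neighbours sorted by capacity. Three further sorted trees split the neighbours other than the leader into the unmarked ones, the marked but unrecorded ones, and the recorded ones. One change of a record moves $\mathcal O(1)$ entries and takes $\mathcal O(\log n)$ time.

The vertices required in lines 8 and 10 are found as maxima of these trees. By Lemma 4(c), line 11 inspects only the leader and the next three neighbours. The deletions in line 7 have already been counted.

*Ends.* The ends in a supervertex form a doubly linked list, and shrinking concatenates two lists. The ends visited by $v$ are kept as an interval of its leader's list, which we extend in either direction. Concatenation preserves intervals, so an unvisited end is found in constant time. A table gives the supervertex containing each end, and its updates are bounded by (3). Each vertex also keeps a list of the vertices waiting for it.

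*Calls of Refresh.* Apart from the initial calls and one call per step for $z$, a call is caused by a rewritten edge or mark, or concerns a vertex that lies in $F$ only because it waits for $z$. Such a vertex still has an unmarked active neighbour, and its leader has just gained the ends of $y$. So it executes line 9 at least once. The number of calls is therefore $\mathcal O((m+J)\log n)$.

Each call costs $\mathcal O(\log n)$ beyond the work on records. The total time is $\mathcal O((m+J)\log^2n)=\mathcal O(m\log^3n)$.

For the normal form, use strict inequalities in the definitions of SME, heavy and active. Active neighbours still stay active within a phase, and the bounds of Lemma 4 remain valid. The same proofs apply. □

Theorems 2 and 7 do not use the number of terminals. Without terminals, the two rules are the second and third Padberg–Rinaldi tests for global minimum cuts, in the numbering of [9]. We make no claim about the first and fourth tests, which involve an upper bound on the minimum cut.

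The algorithm can also be used for a directed network, through the standard symmetrization of cut functions (compare [15]). Let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ be the capacities entering $v$ from, and leaving $v$ to, inner vertices. For inner $v,w$ put

$$c'_{vw}=c_{vw}+c_{wv},\qquad c'_{sv}=2c_{sv}+\operatorname{in}(v),\qquad c'_{vt}=2c_{vt}+\operatorname{out}(v).$$

Under $c'$, every $s$-$t$ cut has twice its directed capacity plus a constant. The directed triangle condition of [12] at $s$ implies that the cut with source side $\{s,v,w\}$ is no larger than those with source sides $\{s,v\}$ and $\{s,w\}$. For $c'$, this is condition (1) with apex $s$. The sink is symmetric. So the partition computed for $c'$ preserves the directed maximum flow value and admits no directed triangle SME.

### 3.4. Complexity for Larger Sets

No near-linear algorithm is known for detecting a triangle in a graph; see [1] for the classical bounds. The next theorem shows that Theorem 7 for size three would provide one.

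**Theorem 8.** *For fixed $k\ge3$, any graph $H$ can be transformed in linear time into a network that admits an operation of size at most $k$ exactly if $H$ has a clique on $k$ vertices.*

PROOF (THEOREM 8). Identify each vertex of $H$ with one vertex of its own copy of $K_{k,k}$. This creates no triangle, so we may assume that all degrees $d_v$ are at least $k$. Give the edges of $H$ capacity one, and add terminals with $c_{vs}=d_v$ and $c_{vt}=k$. Then

$$c_v\ge3k,\qquad \sigma_s(v)=k,\qquad \sigma_t(v)=2d_v-k\ge k.$$

Let $(K,q)$ be an operation with $j=|K|\le k$. If $q$ were inner, a vertex $v\in K\setminus\{q\}$ would have a majority of capacity at most $k<c_v/2$. So $q$ is a terminal. For a nonempty set $U$ of inner vertices spanning $e(U)$ edges,

$$\sigma_q(U)=\sum_{v\in U}\sigma_q(v)-2e(U)\ge|U|\,(k+1-|U|).$$

This is positive for $|U|\le k$, which excludes $q\in K$.

For $q\notin K$, condition (1) for the part $K\setminus U$ reads $\sigma_q(K)\le\sigma_q(U)$. Taking $|U|=1$ gives $2e(K)\ge k(j-1)$. Since $2e(K)\le j(j-1)$, the set $K$ is a clique with $j=k$.

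Conversely, let $K$ be a clique on $k$ vertices. Then $\sigma_s(U)=|U|(k+1-|U|)\ge k=\sigma_s(K)$ for all nonempty $U\subseteq K$. Hence $(K,s)$ is an operation. □

## 4. Ties Make the Best Order Hard to Find

The proof of Lemma 1 uses strictness only to exclude two disjoint majorities. We now use vertices with two such majorities to encode truth values. All operations in this section have size two.

### 4.1. The Construction

Take an instance of 3-SAT [8] with $\nu\ge1$ variables and $\mu\ge1$ clauses, each with three literals that need not be distinct. Let $M=25\mu$, and let $R\ge7M$ be an integer. Besides $s$ and $t$, the network has an inner vertex $o$ with $c_{os}=6M\nu+1$ and $c_{ot}=\mu R$.

**Variables.** Each variable has five vertices $v,w,w',x,y$ and the following edges.

- The edges $vs$, $vo$, $vw$, $vw'$, $ws$, $wy$, $w'o$, $w'x$, $xt$, $yt$ have capacity $3M$.
- The edges $wx$ and $w'y$ have capacity $M$.

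The positive literal is represented by the pair $\{w',x\}$ and the negative literal by $\{w,y\}$. The gadget is symmetric under the exchange $s\leftrightarrow o$, $w\leftrightarrow w'$, $x\leftrightarrow y$.

**Clauses.** Each clause has the following vertices.

- There is one vertex $g$, with $c_{gs}=R+15$.
- There are $R$ vertices $h$, each joined to $g$, $o$ and $s$ with capacity one.
- For each of the three literals, represented by $\{p,p'\}$, there are two vertices $a,b$. The edges $ab$, $ag$, $bg$, $as$, $bs$ have capacity three. The *reading edges* $ap$, $ap'$, $bp$, $bp'$ have capacity two.

All reading edges together have capacity $24\mu<M$.

For a partial truth assignment $\alpha$, define a partition $P_\alpha$ as follows. For a true variable, shrink $A=\{v,w\}$ and $B=\{w',x\}$. For a false variable, shrink $\{v,w'\}$ and $\{w,y\}$. If a clause contains a true literal, shrink all its vertices into $s$. The other clauses are called *open*.

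If $j$ clauses are open, then in $P_\alpha$

$$c_o=2\mu R+12M\nu+1,\qquad \sigma_s(o)=2jR-1,\qquad \sigma_t(o)=12M\nu+1. \tag{4}$$

An unassigned variable offers two *choice operations*: shrinking $\{v,w\}$ with apex $s$, and shrinking $\{v,w'\}$ with apex $o$. Both are triangle SMEs whose inequality at $v$ is tight.

### 4.2. The Reachable Networks

**Lemma 9.** *Apply a choice operation in $P_\alpha$. Strict SME and triangle SME operations then lead to $P_{\alpha'}$, where $\alpha'$ extends $\alpha$ by setting the variable to true if the apex was $s$, and to false if it was $o$.*

PROOF (LEMMA 9). Suppose that $A=\{v,w\}$ has been shrunk. Then $w'$ has capacity $6M$ to $\{A,x\}$ out of less than $11M$, and $x$ has capacity $4M$ to $\{A,w'\}$ out of less than $8M$. So we can shrink $\{w',x\}$ with apex $A$. By symmetry, the other choice lets us shrink $\{w,y\}$. In both cases the pair representing the new true literal becomes one vertex $p$.

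Consider an open clause containing this literal, and the vertices $a,b$ of one occurrence. We perform the following strict operations.

1. Shrink $\{a,b\}$ with apex $p$. Both majorities have capacity $7$ out of $13$.
2. Shrink the result with $g$, using apex $s$. The majorities have capacity $12$ out of $20$, and $R+21$ out of $2R+33$.
3. Shrink the result into $s$. Its edge to $s$ has capacity $R+21$ out of $2R+41$.
4. Shrink every $h$ into $s$, with capacity $2$ out of $3$.
5. Shrink each remaining pair $\{a,b\}$ of the clause with apex $s$, with capacity $9$ out of $13$. Then shrink it into $s$, with capacity $12$ out of $20$.

Doing this for every such clause gives $P_{\alpha'}$. □

**Lemma 10.** *If some clause is open, the only operations in $P_\alpha$ are the choice operations of the unassigned variables.*

PROOF (LEMMA 10). We list all majorities with at most two elements. For the variable gadgets, first ignore the reading edges. We obtain the following table, and false variables are symmetric to true ones.

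| variable | vertex | neighbours, with capacities divided by $M$ | majorities |
|---|---|---|---|
| unassigned | $v$ | $s:3,\ o:3,\ w:3,\ w':3$ | any two of $s,o,w,w'$ |
| | $w$ | $v:3,\ s:3,\ y:3,\ x:1$ | any two of $v,s,y$ |
| | $w'$ | $v:3,\ o:3,\ x:3,\ y:1$ | any two of $v,o,x$ |
| | $x$ | $w':3,\ t:3,\ w:1$ | any two of $w,w',t$ |
| | $y$ | $w:3,\ t:3,\ w':1$ | any two of $w,w',t$ |
| true | $A$ | $s:6,\ B:4,\ o:3,\ y:3$ | $\{s,B\},\{s,o\},\{s,y\}$ |
| | $B$ | $A:4,\ o:3,\ t:3,\ y:1$ | any two of $A,o,t$ |
| | $y$ | $A:3,\ t:3,\ B:1$ | any two of $A,B,t$ |

The vertex $v$ has no reading edges. In every other row, the slack with respect to any set of at most two vertices is a nonzero multiple of $M$. The reading edges change it by less than $M$, so the table remains valid.

In an open clause, each vertex $a$ or $b$ has five distinct neighbours with capacities $3,3,3,2,2$. It has no majority with at most two elements. The majorities of $g$ are the six pairs of the form $\{s,a\}$ or $\{s,b\}$. Those of $h$ are the pairs in $\{g,o,s\}$.

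Every edge from $o$ to an inner vertex has capacity at most $6M$. By (4), both $\sigma_s(o)$ and $\sigma_t(o)$ exceed $12M$, and $c_o>24M$. So the only majority of $o$ with at most two elements is $\{s,t\}$.

No single vertex occurs as a majority, so no SME applies. Any other operation on $\{X,Y\}$ with apex $q$ needs $\{Y,q\}$ in the list of $X$ and $\{X,q\}$ in the list of $Y$. Up to symmetry, the pairs of vertices that occur in each other's lists are

$$\{v,w\},\quad \{v,w'\},\quad \{w,y\},\quad \{w',x\},\quad \{A,B\},\quad \{A,y\}.$$

The first two have the unique common apexes $s$ and $o$, respectively. The other four have no common apex. □

**Theorem 11.** *It is NP-complete to decide whether some sequence of SME and triangle SME operations makes an undirected network trivial. For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish such networks from those in which every sequence leaves at least $n^{1-\varepsilon}$ vertices. Both statements hold for polynomially bounded integer capacities.*

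PROOF (THEOREM 11). A sequence has at most $n-2$ steps, so the problem is in NP.

Suppose the formula is satisfiable. By Lemma 9 we can reach $P_\alpha$ for a complete satisfying assignment $\alpha$. There $\sigma_s(o)=-1$ by (4), so we shrink $o$ into $s$. For each true variable we then shrink $A$, $B$ and $y$ into $s$, in this order. At the respective times their edges to $s$ have capacities at least $9M$, $7M$ and $4M$, out of totals below $17M$, $12M$ and $8M$. False variables are symmetric. The resulting network is trivial.

Suppose the formula is unsatisfiable, and let $P^*$ be the result of a maximal sequence. Every partial assignment leaves a clause open. Choose $\alpha$ with as many assigned variables as possible such that $P^*$ is reachable from $P_\alpha$. The empty assignment shows that such an $\alpha$ exists.

If $P^*\ne P_\alpha$, the first step from $P_\alpha$ towards $P^*$ is a choice operation, by Lemma 10. By Lemma 9 and Theorem 2(a), $P^*$ is then reachable from $P_{\alpha'}$ for a larger assignment $\alpha'$. This contradicts the choice of $\alpha$. So $P^*=P_\alpha$, and the $R$ vertices $h$ of an open clause remain.

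Finally, $n=3+5\nu+\mu(R+7)\le8(\nu+\mu)R$. Choose $R=\max\{7M,(8(\nu+\mu))^{\lceil1/\varepsilon\rceil}\}$. Then $n\le R^{1+\varepsilon}$, so $R\ge n^{1-\varepsilon}$. The size of the network and all capacities are polynomial. □

The smallest case already shows how far two orders can differ. Take one variable and one clause that repeats its positive literal three times. One choice operation leads to the trivial network. After the other, the process stops with $n-2$ vertices.

## 5. Conclusion

For undirected networks and shrinking rules with one apex, the order of the operations matters only through ties. Strict operations have a unique normal form, and every maximal sequence shrinks at least that much. For SME and triangle SME, both the normal form and an arbitrary maximal sequence can be computed in time $\mathcal O(m\log^3n)$, while using the ties optimally is NP-hard.

We have not implemented the algorithm, so its practical value compared with the usual incomplete sweeps remains to be tested. Our results do not cover the conditions of [12, 14] with several common neighbours, or the SME rules for directed graphs.
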